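\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bw}{B_{\mathrm{worst}}}
\newcommand{\Ba}{B_{\mathrm{avg}}}

\title{The Cost of an Unknown Abstention Pattern in Active Learning:\\ A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many queries a pool-based active learner loses by not knowing where its labeler abstains.
Suppose that the abstention pattern is persistent and belongs to a known class, and that $N$ queries would suffice if the pattern were revealed.
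For every class of patterns, we determine the order of the budget needed on the hardest task.
There are exactly five regimes: additive constant overhead, linear overhead, $\Theta(N^2/\log N)$, $\Theta(N^2)$, and infinite.
For Bayesian learners with constant error probability, the two superlinear finite regimes merge at $\Theta(N^2/\log N)$.
The regime of an infinite class is decided by three combinatorial parameters, and each regime contains simple models of labelers.
\end{abstract}

\section{Introduction}

A labeler who is asked for a label may decline to give one, and the query is paid for either way.
Nguyen, Ho, Xu, Dinh and Nguyen \cite{nguyen} proposed Bayesian algorithms for this problem that learn the abstention pattern together with the classifier.
In their experiments, the same algorithms did markedly better when a good estimate of the abstention rate was supplied in advance.
This raises a basic question: \emph{how much does it cost not to know where the labeler abstains?}
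Two scenarios show why the answer is not obvious.

{\it Blind Spots:}
An annotator cannot judge the examples in some unknown region.
A learner who knew the region would plan its queries around it.
Locating the region first is not a solution, since the cost of doing so can grow with the pool even when the classification task stays easy.

{\it Lost Labels:}
A few labels have been destroyed.
The learner may follow an optimal plan almost to its end before finding that the next label is missing.
It cannot always check beforehand, because the example it needs depends on the earlier answers.

In this paper, we answer the question for every class $\cK$ of persistent abstention patterns, with noiseless labels.
Consider all tasks that take at most $N$ queries when the pattern is known.
We prove that the budget needed without this knowledge is one of
\[
 \text{at most } N+O(1),\qquad N+\Theta(N),\qquad \Theta(N^2/\log N),\qquad \Theta(N^2),\qquad \infty,
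\]
and we characterize the classes with each behavior.
In particular, a finite budget is always at most quadratic, and a budget of $o(N^2/\log N)$ is always at most linear.
No class has a rate such as $N\log N$, $N^{3/2}$ or $N^3$.
The bounds do not depend on the size of the pool or of the hypothesis space.

Our first algorithm is for the average case.
It greedily maximizes the information about the classifier per query, and it gives no credit for information about the pattern.
Under any joint prior, it needs $O(N^2/\log N)$ queries for every class that admits a finite budget.

Our second algorithm is for the worst case.
It needs $O(N^2)$ queries for the same classes, and we determine exactly when this can be improved.
The boundary of the linear regime is given by a new parameter, the \emph{fork dimension}.

We complement the algorithms with matching lower bounds, which apply to every class in the respective regime.
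Finally, we locate several familiar abstention scenarios in the classification.

\section{Related Work}

The closest work is \cite{nguyen}, which follows the study of blind spots in \cite{fang}.
Its $(1-\frac1e)$ guarantees concern a version space utility on the joint space of labelings and patterns.
They compare with policies that have the same knowledge as the algorithm, as do the guarantees for equivalence class determination \cite{golovin} and information maximization \cite{chen}.
Our benchmark knows the pattern, and our objective is to predict the labels correctly.

Yan, Chaudhuri and Javidi \cite{yan} obtained query bounds under assumptions on how abstention and noise behave near the decision boundary.
Yan and Zhang \cite{yanzhang} studied a labeler who abstains strategically to prolong learning.
Recently, Setoudehtazangi and McLachlan \cite{seto} derived asymptotically optimal designs for parametric response models.
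In exact learning, persistent ``I don't know'' answers were studied for random omissions \cite{angluinslonim} and for adversarial omissions, with bounds depending on the size of the omitted set \cite{sloan,angluin}.
As in the latter line of work, we allow the learner to be wrong on omitted examples.
To our knowledge, no earlier work characterizes the cost of an unknown pattern in terms of the class of patterns.

We borrow several tools.
Our first parameter is the star number of Hanneke and Yang \cite{hanneke}, centered at the labeler who always abstains.
The fork dimension is a two-sided variant of the Littlestone dimension \cite{littlestone}.
Specifying sets for the majority labeling, and the idea of saving a logarithm when disagreements with it are rare, are due to Moshkov and Heged\H{u}s \cite{moshkov,hegedus}.
Our lower bounds use Ramsey arguments of the kind found in \cite{balogh,li} and, for trees, in \cite{milliken}.

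\section{Pool-Based Active Learning with an Unknown Abstention Pattern}

Fix an input domain and a label set $\mathcal{Y}=\{0,\ldots,\ell-1\}$ with $\ell\ge2$.
We describe an abstention pattern by its \emph{answer set} $A$, the set of inputs that the labeler is willing to label.
An \emph{abstention class} $\cK$ is any family of answer sets with at least one nonempty member.

A \emph{task} consists of a finite pool $\cX$ of inputs and a hypothesis space $\cH\subseteq\mathcal{Y}^{\cX}$.
The learner knows the task and $\cK$, but not the true $h\in\cH$ or $A\in\cK$.
A query at $x\in\cX$ costs one unit and returns
\[
 Y_x=h(x)\ \text{ if } x\in A,\qquad Y_x=\bot\ \text{ otherwise}.
\]
A \emph{policy} chooses queries adaptively and outputs a labeling of $\cX$.
The output is \emph{correct} if it agrees with $h$ on $A\cap\cX$.
Thus the learner must predict every label that the labeler could have supplied, but it need not identify $A$.

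Let $c(A)$ be the smallest budget of a deterministic policy that knows $A$ and is correct for every $h\in\cH$.
We call such a policy an \emph{informed policy} for $A$, and may assume that it queries only examples in $A$.
Let
\[
 \cA_N=\{A\cap\cX : A\in\cK,\ c(A)\le N\}.
\]
We study two budgets, both possibly infinite.
\begin{itemize}
\item $\Bw(N)$ is the least $q$ such that, for every task, some policy with budget $q$ is correct on all of $\cH\times\cA_N$.
\item $\Ba(N)$ is the least $q$ such that, for every task and every prior on $\cH\times\cA_N$, some policy with budget $q$ is correct with probability at least $2/3$.
\end{itemize}
Clearly $\Ba\le\Bw$, and deterministic policies suffice in both definitions.
The prior may correlate $h$ and $A$.
By the minimax theorem, $\Ba$ is also the budget of randomized policies that are correct with probability $2/3$ on each input.

Unless the dependence is displayed, constants in asymptotic notation may depend on $\cK$, on $\ell$ and on the error probability.
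They never depend on the task or the prior.

\section{The Five Regimes of Abstention}

The classification uses three parameters of $\cK$, each defined as a supremum.
\begin{itemize}
\item The \emph{star number} $s$ is the largest $n$ for which there are inputs $x_1,\ldots,x_n$ and sets $A_1,\ldots,A_n\in\cK$ with $x_i\in A_j\iff i=j$. We call this configuration a \emph{star}.
\item The \emph{pair star number} $s_2$ is the largest $n$ for which there are inputs $x_i,y_i$ and sets $A_i\in\cK$, $i\le n$, with $\{x_i,y_i\}\subseteq A_j\iff i=j$. We allow $x_i=y_i$, so $s\le s_2$.
\item The \emph{fork dimension} $\varphi=\varphi(\cK)$ is defined recursively. Every nonempty family $\cF$ has $\varphi(\cF)\ge0$. We have $\varphi(\cF)\ge d+1$ if there are inputs $x,y$ such that both families
\begin{equation}\label{eq:fork}
 \{A\in\cF: x\in A,\ y\notin A\}\quad\text{and}\quad\{A\in\cF: y\in A,\ x\notin A\}
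\end{equation}
have fork dimension at least $d$.
\end{itemize}
None of these parameters increases when we pass to a subfamily or restrict to a pool.
Intuitively, a fork offers the learner two routes, either of which may turn out to be the closed one.

The following is our main result.
All proofs are in the Appendix.

\begin{theorem}\label{thm:main}
Every abstention class satisfies exactly one of the following conditions, and its budgets as $N\to\infty$ are as shown.
\begin{center}
\upshape
\begin{tabular}{llll}
\toprule
Regime & Condition & $\Bw(N)$ & $\Ba(N)$\\
\midrule
I & $\cK$ finite & $\le N+|\cK|-1$ & $\le N+|\cK|-1$\\
II & $\cK$ infinite, $s<\infty$, $\varphi<\infty$ & $N+\Theta(N)$ & $N+\Theta(N)$\\
III & $s_2<\infty$, $\varphi=\infty$ & $\Theta(N^2/\log N)$ & $\Theta(N^2/\log N)$\\
IV & $s<\infty$, $s_2=\infty$ & $\Theta(N^2)$ & $\Theta(N^2/\log N)$\\
V & $s=\infty$ & $\infty$ & $\infty$\\
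\bottomrule
\end{tabular}
\end{center}
\end{theorem}

A finite star number gives the learner a useful operation.
For each $S\subseteq\cX$ there is a \emph{probe set} of at most $s$ examples in $S$ that meets every possible answer set meeting $S$ (Lemma~\ref{lem:star}).
To \emph{probe} $S$ is to query this set.
A probe either \emph{hits}, returning the label of an example in $S$, or \emph{misses}, proving that $A\cap S=\emptyset$.

Probes also remove the need to know $N$ in the worst case.
Run the policies for $N=1,2,4,\ldots$ in turn, each within its budget.
After each run, probe the set on which the consistent hypotheses disagree, using a probe set for all of $\cK$.
A miss certifies that any consistent hypothesis is correct, and the probe must miss once $N\ge c(A)$.
Hence the worst-case upper bounds hold, up to constants, with the informed cost of the actual labeler in place of $N$.

\section{Algorithms with Optimal Guarantees}

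Our algorithms first discard the examples outside $\bigcup\cA_N$ and merge the hypotheses that become equal.
When $s<\infty$, this leaves at most $\ell^{sN}$ hypotheses (Lemma~\ref{lem:star}).
The number of answer sets can still be arbitrarily large, so the algorithms cannot afford to identify $A$.

\subsection{The Average-case Algorithm}

Fix $\delta\in(0,1)$ and maintain the posterior on $(h,A)$.
If some labeling is correct with posterior probability at least $1-\delta/2$, output it.
Otherwise query the batch
\begin{equation}\label{eq:info}
 Q^*\in\operatorname*{arg\,max}_{\emptyset\ne Q\subseteq\cX}\ \frac{I(h;Y_Q)}{|Q|},
\end{equation}
where $I$ is the posterior mutual information in nats and $Y_Q=(Y_x)_{x\in Q}$.
Repeat until a labeling is output or the budget runs out.

\textbf{Optimality Guarantee.}
The entropy of $h$ is $O(N)$.
We show that each batch gains $\Omega((\log N)/N)$ nats per query until the algorithm stops, however $h$ and $A$ are correlated.

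\begin{theorem}\label{thm:avg-upper}
If $s<\infty$, then for every task and every prior on $\cH\times\cA_N$, the average-case algorithm with budget $O(N^2/\log N)$ is correct with probability at least $1-\delta$.
\end{theorem}

The next theorem shows that the assumption is necessary, and that the rate is optimal in Regimes III and IV.

\begin{theorem}\label{thm:avg-lower}
\textup{(a)} If $s=\infty$, then $\Ba(N)=\infty$ for all $N\ge1$.
\textup{(b)} If $\cK$ is infinite, then $\Ba(N)\ge1.1N$ for all large $N$.
\textup{(c)} If $s_2=\infty$, then $\Ba(N)=\Omega(N^2/\log N)$.
\textup{(d)} If $\varphi=\infty$, then $\Ba(N)=\Omega(N^2/\log N)$.
Parts \textup{(a)} and \textup{(c)} hold even for priors under which $h$ and $A$ are independent.
\end{theorem}

\subsection{The Worst-case Algorithm}\label{sec:worst}

Maintain the family $\cF\subseteq\cA_N$ of answer sets consistent with the responses.
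Let $V$ be the set of distinct restrictions to $\bigcup\cF$ of the consistent hypotheses.
Let $g(x)$ be the most common label of $x$ in $V$, and let $\beta(x)$ be the fraction of $V$ that disagrees with it.
While $|V|>1$, probe the set
\begin{equation}\label{eq:split}
 \Big\{x\in\textstyle\bigcup\cF:\ \beta(x)\ge\theta\Big\},\qquad \theta=\dfrac1{4s(N+1)}.
\end{equation}
A hit eliminates hypotheses.
A miss shrinks $\bigcup\cF$, after which most hypotheses no longer need to be distinguished.
The algorithm runs in polynomial time when $\cH$ and $\cA_N$ are listed explicitly.

\textbf{Optimality Guarantee.}
Part (a) below is attained by this algorithm.
Part (b) adds a step that searches for an informed policy whose useful queries are mostly answered.
Part (c) shows that a family of answer sets can be expensive only if it forks into two families that are almost as expensive.

\begin{theorem}\label{thm:worst-upper}
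Let $s<\infty$.
\textup{(a)} $\Bw(N)\le4s^3N(N+1)\ln\ell$.
\textup{(b)} If $s_2<\infty$, then $\Bw(N)=O(N^2/\log N)$.
\textup{(c)} If $\varphi<\infty$, then $\Bw(N)=O\big((\varphi+1)s^2N\log\ell\big)$.
\end{theorem}

\begin{theorem}\label{thm:worst-lower}
If $s_2=\infty$, then $\Bw(N)=\Omega(N^2)$.
\end{theorem}

\section{Examples}

In this section, we classify several abstention classes, starting with idealized forms of the scenarios in \cite{nguyen}.
The \emph{blind spot} is the complement of the answer set.
Each rate refers to the hardest task for the class, and a particular task can be cheaper.

\subsection{Abstention Outside an Area of Expertise}

If the answer set is an unknown interval of the line, then short intervals around distinct points form a star.
If it is an unknown halfspace in dimension at least two, then caps around points on a circle form a star.
Both classes are in Regime V.

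\subsection{Abstention by Difficulty}

Suppose that the labeler abstains above, or below, an unknown threshold of a known real score.
For a fixed direction the answer sets are nested, so $s=1$ and $\varphi=0$.
This is Regime II, or Regime I if there are only finitely many thresholds.

Suppose instead that the blind spot is an interval of unknown location, such as a band of ambiguous examples.
An interval cannot contain two points while omitting a point between them, so $s\le2$.
The blind spots $(j,j+n)$ and the pairs $\{j,j+n\}$, for $1\le j\le n$, show that $s_2=\infty$.
This is Regime IV.

\subsection{Lost Labels and Hierarchies}

If at most $r\ge1$ labels in an infinite domain are lost, then $s\le r+1$.
Also $\varphi\le r$, since each successive fork exposes a new lost label.
This is Regime II.

If the blind spot is one category of an infinite taxonomy, then any two blind spots are nested or disjoint.
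A star of size three or a fork of depth two would violate this, so we are again in Regime II.

Finally, let the inputs be the nodes of an infinite binary tree, and let the blind spot be a path from the root.
Forking on pairs of children gives $\varphi=\infty$.
If two nodes share a blind spot, then one of them lies in every blind spot that contains the other.
This excludes stars of size three, as well as the configuration of Lemma~\ref{lem:structure}(ii) with $n=3$ (consider $x_3$ and $y_1$).
Hence $s_2<\infty$, and the class is in Regime III.

\section{Conclusion}

We classified the cost of an unknown persistent abstention pattern, finding five regimes in the worst case and four in the average case.
The results concern query counts with noiseless labels, and only the quadratic algorithm is claimed to be computationally efficient.
Our average-case lower bounds in Regimes II and III use correlated priors, and we leave open the corresponding rates under the independent priors of \cite{nguyen}.
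We also leave open the comparison with a learner who knows random abstention rates but not the realized pattern.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\cK$ be finite.
Querying an example on which two remaining answer sets differ eliminates one of them.
So $|\cK|-1$ queries identify $A\cap\cX$, and $N$ more suffice.
All other entries follow from Theorems \ref{thm:avg-upper}--\ref{thm:worst-lower} and $\Ba\le\Bw$.
The five conditions are exhaustive.
They are mutually exclusive because their conclusions about $\Bw$ are incompatible. \qed

\subsection{Tools for the Upper Bounds}

Throughout this subsection, $s<\infty$.

\begin{lemma}\label{lem:star}
Let $\cF$ be a family of restrictions to $\cX$ of members of $\cK$.
\begin{enumerate}
\item[(a)] Each $S\subseteq\cX$ has a subset of size at most $s$ that meets every member of $\cF$ meeting $S$.
\item[(b)] The set $\bigcup\cF$ is a union of at most $s$ members of $\cF$. Consequently, $\cH$ has at most $\ell^{sN}$ restrictions to $\bigcup\cA_N$.
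\item[(c)] For any sets $D_u\subseteq\cX$, the sets $\{u:A\cap D_u\ne\emptyset\}$, $A\in\cF$, form a family of VC dimension at most $s$. In particular, $\cF$ has VC dimension at most $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an inclusion-minimal subset $Q\subseteq S$ meeting all these members.
For each $x\in Q$, some member meets $Q$ only in $x$.
This is a star.

(b) In a minimal subfamily with the same union, each member has a private example, which again gives a star.
The informed policy for $A\in\cA_N$ has at most $\ell^N$ leaves, so $\cH$ has at most $\ell^N$ restrictions to $A$.

(c) If $u_1,\ldots,u_n$ are shattered, choose $A_i$ meeting $D_{u_i}$ and no other $D_{u_j}$.
Any choice of $x_i\in A_i\cap D_{u_i}$ gives a star.
\end{proof}

Sauer's lemma states that a family of VC dimension at most $s$ has at most $(n+1)^s$ restrictions to any $n$ points.
It follows that its pairwise symmetric differences have VC dimension $O(s)$.
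Applying the $\varepsilon$-net theorem \cite{haussler} to them gives the following statement.

\medskip\noindent\textbf{Nets.}
\emph{Consider a family of VC dimension at most $s$ on a finite set, a measure $\mu$ of total mass at most one, and $0<\varepsilon<1$.
There is a subset $R$ of the support of $\mu$, of size $O(\varepsilon^{-2})$, such that any two members agreeing on $R$ differ on a set of measure at most $\varepsilon$.}
We call $R$ a net for $\mu$.
\medskip

Given a labeling $g$, write
\[
 D_h=\{x:h(x)\ne g(x)\},\qquad C(S)=\{h\in\cH:D_h\cap S\ne\emptyset\}.
\]

\begin{lemma}\label{lem:cover}
Fix a labeling $g$, a distribution $p$ on $\cH$, and $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] Each $E\in\cA_N$ has a subset $T_E$ with $|T_E|\le N+1$ and $C(T_E)=C(E)$.
\item[(b)] There is a set $Q$ of $O(\varepsilon^{-2})$ examples with the following property. If the members of $\cF\subseteq\cA_N$ agree on $Q$, then $p\big(C(\bigcup\cF)\setminus C(E)\big)\le s\varepsilon$ for all $E\in\cF$.
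\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run the informed policy for $E$ with the answers of $g$, and collect its queries.
The hypotheses that agree with $g$ on these queries, if any, share one restriction to $E$.
If this restriction differs from $g$, add an example where it does.

(b) By Lemma \ref{lem:star}(c), the family $\{C(E):E\in\cA_N\}$ has a net $R\subseteq\cH$ for $p$.
Let $Q$ be the union of the probe sets of $D_h$ over $h\in R$.
If $E$ and $E'$ agree on $Q$, then $C(E)$ and $C(E')$ agree on $R$, so $p(C(E')\setminus C(E))\le\varepsilon$.
Sum this over at most $s$ sets $E'$ whose union is $\bigcup\cF$.
\end{proof}

For $h\in C(E)$, we fix a \emph{witness} $x_E(h)\in T_E\cap D_h$.

\subsection{Proof of Theorem \ref{thm:avg-upper}}

We claim that, for large $N$, the maximum in \eqref{eq:info} is $\Omega((\log N)/N)$ whenever the algorithm does not stop.
Given the claim, each batch contains a new example, so the algorithm without a budget terminates.
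By the chain rule, the expected sum of its information gains is at most $\ln|\cH|\le sN\ln\ell$.
Its expected number of queries is therefore $O(N^2/\log N)$.
By Markov's inequality, a budget of $2/\delta$ times this bound adds at most $\delta/2$ to the error probability, which proves the theorem.

To prove the claim, put
\[
 \gamma=\delta/2,\qquad \alpha=\gamma^2/(8s),\qquad \eta=\alpha/4,\qquad \varepsilon=N^{-1/4}.
\]
Let $(h,A)$ follow the current posterior, with responses $Y$.
Let $(h',A')$, with responses $Y'$, and $(h'',A'')$ be independent copies.
Let $g(x)$ be the most probable value of $h(x)$.
Since the algorithm does not stop, $\PP[h\in C(A)]\ge\gamma$.

\emph{Two easy cases.}
Receiving a label other than $g(x)$ confines $h$ to an event of probability at most $1/2$.
Hence $I(h;Y_x)\ge\PP[Y_x\notin\{g(x),\bot\}]\ln2$, and the claim holds unless
\begin{equation}\label{eq:rare}
 \PP[Y_x\notin\{g(x),\bot\}]\le\varepsilon\quad\text{for all }x.
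\end{equation}
Below we use two fixed sets $Q_1,Q_2$ of size $O(\sqrt N)$.
If the laws of $(h,Y_{Q_i})$ and $(h,Y'_{Q_i})$ have total variation distance more than $\eta$, then Pinsker's inequality gives $I(h;Y_{Q_i})\ge2\eta^2$, and the claim holds.
So we assume \eqref{eq:rare}, and that both distances are at most $\eta$.

\emph{Step 1: an independent answer set also exposes $h$.}
Take $Q_1$ from Lemma \ref{lem:cover}(b), with $p$ the law of $h$.
Let $U(A)$ be the union of the members of $\cA_N$ that agree with $A$ on $Q_1$.
This is a function of $Y_{Q_1}$, so
\[
 \gamma\le\PP[h\in C(U(A))]\le\PP[h\in C(U(A'))]+\eta\le\PP[h\in C(A')]+s\varepsilon+\eta.
\]
For large $N$, we obtain $\PP[h\in C(A')]\ge\gamma/2$.

\emph{Step 2: the witnesses of one answer set are often answered.}
Fix $h$.
Form a graph on $\{E\in\cA_N:h\in C(E)\}$ by joining $E\ne E'$ when $x_E(h)\in E'$ or $x_{E'}(h)\in E$.
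An independent set gives a star, so it has size at most $s$.
By the Motzkin--Straus theorem \cite{motzkin}, two independent draws from any distribution on such a graph are equal or adjacent with probability at least $1/s$.
By symmetry,
\[
 \PP[h\in C(A''),\ x_{A''}(h)\in A'\mid h]\ge\frac{\PP[h\in C(A')\mid h]^2}{2s}.
\]
Average over $h$, and apply Jensen's inequality and Step 1.
Since $A''$ is independent of $(h,A')$, some fixed $E$ satisfies
\[
 \PP[z\in A']\ge\alpha,\qquad\text{where }z=x_E(h).
\]
Here and below, events involving $z$ are taken to be false when $h\notin C(E)$.

\emph{Step 3: the batch $T_E$ yields $\Omega(\log N)$ nats.}
Let $Q_2\subseteq T_E$ be a net for the family $\cA_N$ and the law of $z$.
Fix one representative in $\cA_N$ for each restriction to $Q_2$, and let $\hat A,\hat A'$ be the representatives of $A,A'$.
As $z$ is independent of $A'$, we have $\PP[z\in\hat A'\triangle A']\le\varepsilon$.
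Since $\hat A$ is a function of $Y_{Q_2}$,
\[
 \PP[z\in\hat A]\ge\PP[z\in\hat A']-\eta\ge\alpha-\varepsilon-\eta\ge\alpha/2.
\]
Consider the event $\{z\in\hat A,\ Y_z\ne g(z)\}$, which is determined by $(h,Y_{T_E})$.
The response $Y_z$ is $h(z)$ or $\bot$, and neither equals $g(z)$.
So the event has probability at least $\alpha/2$.
Under the product of the marginals, its probability is at most
\[
 \PP[z\in\hat A'\setminus A']+\PP[Y'_z\notin\{g(z),\bot\}]\le2\varepsilon,
\]
by \eqref{eq:rare}.
The data processing inequality now gives
\[
 I(h;Y_{T_E})\ge\frac\alpha2\ln\frac1{2\varepsilon}-\ln2=\Omega(\log N).
\]
Since $|T_E|\le N+1$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:avg-lower}}

\paragraph{Part (a).}
Take a star of size $n$ as the pool, and let $\cH$ consist of the constant labelings $0$ and $1$.
Each $A_i$ has informed cost one.
Under independent uniform priors, a policy follows a fixed sequence of queries until it receives a label.
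With budget $q$, it succeeds with probability at most $\frac12+\frac q{2n}$.
Thus $\Ba(N)\ge n/3$ for every $n$.

\medskip
In the remaining lower bounds we may therefore assume $s<\infty$.
We first find regular configurations inside $\cK$.
Write $v\preceq w$ when the word $v$ is a prefix of the word $w$.

\begin{lemma}\label{lem:structure}
Let $s<\infty$ and let $n$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\cK$ is infinite, there are inputs $x_i$ and sets $A_i\in\cK$, $i\le n$, such that either $x_i\in A_j\iff i\ne j$ throughout, or $x_i\in A_j\iff i\le j$ throughout.
\item[(ii)] If $s_2=\infty$, there are inputs $x_i,y_i$ and sets $A_i\in\cK$, $i\le n$, such that $x_i\in A_j\iff i\le j$ and $y_i\in A_j\iff i\ge j$.
\item[(iii)] If $s_2<\infty$ and $\varphi=\infty$, there are inputs $y_\sigma$, indexed by the binary words of length less than $n$, and sets $A_\omega\in\cK$, $\omega\in\{0,1\}^n$, such that $y_\sigma\notin A_\omega\iff\sigma1\preceq\omega$.
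\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is a standard argument; compare \cite{balogh}.
Repeatedly choose an input $x_i$ that splits the current infinite family, keep an infinite side, and choose $A_i$ from the other side.
By Ramsey's theorem, on some infinite subsequence the indicator of $x_i\in A_j$ takes fixed values $(a,b,1-b)$ for $j<i$, $j=i$ and $j>i$.
The pattern $(0,1,0)$ is an infinite star.
The pattern $(1,0,1)$ gives the first alternative.
The patterns $(1,1,0)$ and $(0,0,1)$ give the second, after reversing or shifting the indices.

(ii) Apply Ramsey's theorem to a large configuration from the definition of $s_2$.
On a subsequence longer than $\max(n,s)$, each of the two coordinates has a fixed pattern $(a,1,b)$ in the above sense.
One coordinate must have $a=0$, and one must have $b=0$.
Neither has both, since that would be a star.
So the patterns are $(0,1,1)$ and $(1,1,0)$, as required.

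(iii) Since $\varphi=\infty$, there are arbitrarily deep complete binary trees with a set $A_\omega$ at each leaf and inputs $x_\sigma,y_\sigma$ at each internal node, with the following property.
The sets below the left child of $\sigma$ contain $y_\sigma$ but not $x_\sigma$, and those below the right child contain $x_\sigma$ but not $y_\sigma$.

A \emph{subtree} of depth $0$ is a leaf.
A subtree of depth $d+1$ is an internal node together with one subtree of depth $d$ on its left side and one on its right side.
Subtrees inherit the property above.

We use a pigeonhole principle: if the leaves, or the internal nodes, of a sufficiently deep tree receive a given finite number of colors, then there is a monochromatic subtree of any prescribed depth.
To see this, assign to each node the sum over colors of the largest depth of a subtree of that color at or below it, counting $-1$ if there is none.
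The sum at an internal node exceeds the sum at one of its children, so it grows with the height.

For a leaf $\omega$ not below $\sigma$, let $\chi(\sigma,\omega)$ indicate whether $y_\sigma\in A_\omega$.
We make $\chi$ depend only on whether $\omega$ is to the left or to the right of $\sigma$.
First cut the right half of the tree down to a desired depth.
Color each internal node of the left half by its vector of $\chi$-values on the remaining right leaves, and pass to a monochromatic subtree of the left half.
For $\sigma$ on the left and $\omega$ on the right, $\chi$ now depends only on $\omega$.
A monochromatic subtree of the right half makes it constant.
Repeat with the halves exchanged.
If the initial tree is deep enough, both halves remain as deep as we wish, and we recurse within them.
Now $\chi(\sigma,\omega)$ depends only on the side and on the lowest common ancestor.
A final coloring of the internal nodes removes the dependence on the ancestor.

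In the resulting arbitrarily deep tree, the indicator of $y_\sigma\in A_\omega$ takes values $(a,1,0,b)$ when $\omega$ is, respectively, to the left of $\sigma$, below $\sigma0$, below $\sigma1$, and to the right of $\sigma$.
If $a=0$, take $\sigma_i=1^i$ and a leaf $\omega_i$ below $\sigma_i0$.
Then $y_{\sigma_i}\in A_{\omega_j}\iff i=j$, contradicting $s<\infty$.
If $b=0$, take $\sigma_i=0^i$ and a leaf $\omega_i$ below $\sigma_i1$.
Then $\{x_{\sigma_i},y_{\sigma_{i-1}}\}\subseteq A_{\omega_j}\iff i=j$, contradicting $s_2<\infty$.
Hence $a=b=1$, which is the assertion.
\end{proof}

\paragraph{Part (b).}
Let $n=\lfloor N/2\rfloor-1$.
The pool consists of $n$ \emph{address} examples followed by $2^n$ groups.
Each group consists of a \emph{flag}, $2n$ \emph{candidates} and a \emph{hint}, in this order.
By Lemma \ref{lem:structure}(i), we can realize this pool with an answer set $A_v$ for each group $v$, where either every $A_v$ omits only the hint of group $v$, or every $A_v$ consists of the examples before that hint.

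For $1\le a\le2n$, define $h_{v,a}$ as follows.
The address spells $v$.
In group $v$, the flag and candidate $a$ have label $1$, and the hint indicates whether $a>n$.
All other labels are $0$.

An informed policy for $A_v$ first queries the flag of group $v$.
If its label is $1$, the policy queries the $2n$ candidates.
Otherwise it reads the address $w\ne v$.
If group $w$ is disjoint from $A_v$, it is done.
If not, the whole group lies in $A_v$, and the hint and $n$ candidates suffice.
So $c(A_v)\le2n+2\le N$.

Take the uniform prior on the pairs $(h_{v,a},A_v)$, and a policy with budget $q\ge t=n-5$.
Until group $v$ is queried, an address example returns $0$ or $1$, and any other example returns $0$ or $\bot$.
The histories of this kind form a binary tree.
Hence fewer than $2^t$ values of $v$ have their own group queried in the first $t$ steps.
For any other $v$, the run does not depend on $a$ until candidate $a$ is queried, so the policy is correct for at most $q-t+1$ values of $a$.
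The success probability is at most
\[
 \frac1{32}+\frac{q-t+1}{2n}.
\]
For this to reach $2/3$ we need $q\ge2.27n-6$, which exceeds $1.1N$ for large $N$.

\medskip
In parts (c) and (d), $N$ is large and $m=2^b$ is the largest power of two not exceeding $N/2$.
We identify each digit in $[m]$ with $b$ bits.
We use the bound
\begin{equation}\label{eq:binom}
 \sum_{r\le k}\binom qr\le\Big(\frac{eq}k\Big)^k\le\Big(\frac m2\Big)^k\qquad\text{for }q=\lfloor km/6\rfloor.
\end{equation}

\paragraph{Part (c).}
For any $M$ and any block size $t$, there are pairwise disjoint blocks $P_j^0,P_j^1$ of $t$ inputs and sets $E_j\in\cK$, $j\le M$, such that
\begin{equation}\label{eq:blocks}
 E_i\text{ contains }P_j^0\text{ for }j\le i\text{ and }P_j^1\text{ for }j\ge i,\text{ and is disjoint from the other blocks.}
\end{equation}
Indeed, apply Lemma \ref{lem:structure}(ii) with $n=(M+1)t$, and put $E_j=A_{jt}$,
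\[
 P_j^0=\{x_r:(j-1)t<r\le jt\},\qquad P_j^1=\{y_r:jt\le r<(j+1)t\}.
\]
We call $j$ the \emph{index} of the examples in these two blocks.
We always take the blocks large enough and leave unused inputs out of the pool.

Let
\[
 k=\lfloor N/(14b)\rfloor,\qquad L=7k,\qquad q=\lfloor km/6\rfloor,\qquad M=100\cdot3^q,
\]
and let $U$ be a set of size $m^{3k}$.
There are maps $e_1,\ldots,e_M:U\to[m]^L$ with two properties:
\begin{enumerate}
\item[(P1)] At least half of the maps are injective.
\item[(P2)] If values are prescribed for the digits $e_j(u)_r$ at $2k$ distinct positions $(j,r)$, then at most $2m^k$ elements $u$ satisfy the prescription.
\end{enumerate}
To see this, choose all digits independently and uniformly.
A map fails to be injective with probability at most $|U|^2/m^L=m^{-k}$, so (P1) holds with probability $1-o(1)$ by Markov's inequality.
The count in (P2) is binomial with mean $m^k=2^{\Omega(N)}$.
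By the Chernoff bound, it exceeds $2m^k$ with probability at most $\exp(-m^k/3)$.
There are at most $(MLm)^{2k}=\exp(O(N^3))$ prescriptions, so (P2) also holds with probability $1-o(1)$.

For each $j$ and each word $v$ over $[m]$ with $1\le|v|<L$, attach to $(j,v)$ a flag and $b$ further examples from $P_j^{|v|\bmod2}$.
Define $h_u$ on these examples as follows.
If $v\preceq e_j(u)$, the flag is $1$ and the other examples spell digit $|v|+1$ of $e_j(u)$.
Otherwise they are all $0$.
Let $\cH=\{h_u:u\in U\}$.
If $e_i$ is injective, an informed policy for $E_i$ finds the first digit of $e_i(u)$ with $m$ flags and then reads the remaining digits in turn.
This identifies $u$ with at most $m+bL\le N$ queries.

Choose $u$ uniformly and, independently, choose a uniform $i$ with $e_i$ injective.
Fix a policy with budget $q$.
Its ternary tree has fewer than $3^q$ query nodes, so index $i$ occurs in the tree with probability at most $1/50$.
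Fix an $i$ that does not occur.

Call a query attached to $(j,v)$ a \emph{discovery} if it is answered, $v\preceq e_j(u)$, and $v$ is longer than the word of every earlier discovery with index $j$.
The \emph{record} of a run lists the time of each discovery together with digit $|v|+1$ of $e_j(u)$.

The record up to any time determines the run up to that time.
Indeed, abstentions are determined by $i$.
Consider an answered query at $(j,v)$.
If $|v|\le|v'|$ for an earlier discovery at $(j,v')$, then the response depends only on the first $|v'|+1$ digits of $e_j(u)$, which are known.
Otherwise the query is a discovery, whose response is given by the record, or it returns $0$.

By \eqref{eq:blocks}, the answered words of any index $j\ne i$ have lengths of the same parity.
So the position pairs $(j,|v|),(j,|v|+1)$ of different discoveries are disjoint, and a record of $k$ discoveries prescribes $2k$ distinct digits.
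By (P2) and \eqref{eq:binom}, the probability of at least $k$ discoveries is at most
\[
 \binom qk m^k\cdot\frac{2m^k}{m^{3k}}\le2^{1-k}.
\]
There are at most $m^{2k}$ records with fewer than $k$ discoveries.
Each determines an output, which is correct for at most one $u$.
The success probability is therefore at most $1/50+2^{1-k}+m^{-k}<2/3$.
Hence $\Ba(N)>q=\Omega(N^2/\log N)$.

\paragraph{Part (d).}
By part (c), we may assume $s_2<\infty$.
Let $k=\lfloor N/(2b+2)\rfloor$ and $t=kb$, and apply Lemma \ref{lem:structure}(iii) with $n=1+k(b+t)$.
Encode each word $v\in[m]^r$, $1\le r\le k$, as the binary word
\[
 \bar v=0\,v_1\,1^t\,v_2\,1^t\cdots v_r\,1^t.
\]
Let $Z_v$ consist of the $t$ inputs $y_\sigma$ for which $\sigma1$ is one of the $t$ longest prefixes of $\bar v$.
For $w\in[m]^k$, put $E_w=A_{\bar w}$.
Then $E_w$ is disjoint from $Z_v$ if $v\preceq w$, and contains $Z_v$ otherwise.
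The inputs $y_\sigma$ with $\sigma$ beginning in $1$ belong to every $E_w$.
There are $2^{n-1}-1\ge2m^k$ of them, so we can give each $v$ its own flag among them.

For $u\in[m]^k$, define $h_u$ as follows.
If $v\preceq u$, the flag of $v$ is $1$ and $Z_v$ spells $u$.
Otherwise these examples are all $0$.
An informed policy for $E_w$ queries the flags along $w$.
If they are all $1$, then $u=w$.
If not, it uses at most $m$ flags to find the shortest prefix $v$ of $u$ that is not a prefix of $w$, and then reads $Z_v$.
Thus $c(E_w)\le k+m+t\le N$.

Take the uniform prior on the pairs $(h_u,E_u)$, and a policy with budget $q=\lfloor km/6\rfloor$.
Now the response at the flag of $v$, or at an example of $Z_v$, depends only on whether $v\preceq u$.
A run is therefore determined by the times at which it finds a prefix of $u$ longer than all those found before.
There are at most $k$ such times, so by \eqref{eq:binom} there are at most $(m/2)^k$ runs.
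All flags are answered, so each output is correct for at most one $u$.
The success probability is at most $2^{-k}$, and $\Ba(N)>q=\Omega(N^2/\log N)$. \qed

\subsection{Proof of Theorem \ref{thm:worst-upper}}

We use the notation of Section \ref{sec:worst}.
Initially $|V|\le\ell^{sN}$, and $|V|$ never increases.
When $|V|=1$, any consistent hypothesis is correct.

\paragraph{Part (a).}
If the probe of \eqref{eq:split} hits, at most a $1-\theta$ fraction of $V$ has the label received.
Suppose that it misses.
Then $\beta<\theta$ throughout the new union of answer sets, which is a union of at most $s$ members $E$.
Their sets $T_E$ from Lemma \ref{lem:cover}(a) contain at most $s(N+1)$ examples in total.
At least three quarters of $V$ agree with $g$ on all of these examples, and hence on the whole new union.
These hypotheses merge, so the new size is at most $1+|V|/4\le3|V|/4$.

In both cases $|V|$ is multiplied by at most $1-\theta$.
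There are at most $sN\ln\ell/\theta$ probes, each of cost at most $s$.

\paragraph{Part (b).}
We first show how to find a small set of examples that is entirely answered.

\begin{lemma}\label{lem:search}
Let $s_2<\infty$ and $t\ge2$.
Suppose that $A\in\cF\subseteq\cA_N$, and that each $E\in\cF$ has a given subset $R_E$ of size at most $t$.
Then $O(t^4)$ queries suffice to find an $E\in\cF$ with $R_E\subseteq A$.
\end{lemma}

\begin{proof}
We may assume that no $R_E$ is empty.
Choose a minimal collection $R_1,\ldots,R_M$ of the given sets such that every member of $\cF$ contains one of them.
By minimality, there are $A_j\in\cF$ with $R_i\subseteq A_j\iff i=j$.
List each $R_i$ as a $t$-tuple, allowing repetitions.
Color the pair $i<j$ by some $(a,b)$ such that entry $a$ of $R_i$ is outside $A_j$ and entry $b$ of $R_j$ is outside $A_i$.
In a monochromatic clique, entries $a$ and $b$ form a configuration as in the definition of $s_2$, so the clique has size at most $s_2$.
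Every $r$-coloring of the pairs of $r^{rn}$ elements, $r\ge2$, has a monochromatic clique of size $n$.
Hence $\log M=O(t^2\log t)$.

Let $P=\bigcup_iR_i$.
By Sauer's lemma, $\cF$ has $\exp(O(t^2\log t))$ restrictions to $P$.
Proceed in rounds.
Let $G$ be the set of examples contained in more than half of the restrictions that are still consistent, and probe $P\setminus G$.
A hit halves the number of restrictions.
After a miss, take any remaining member of $\cF$ and a set $R_i$ that it contains.
Then $R_i\subseteq G$, and we query $R_i$.
Either every query is answered and we are done, or an abstention halves the number of restrictions.
There are $O(t^2\log t)$ rounds, each of cost at most $s+t$.
\end{proof}

Put $\varepsilon=N^{-1/8}$, and begin each round by probing $\{x\in\bigcup\cF:\beta(x)\ge\varepsilon\}$.
A hit ends the round and multiplies $|V|$ by at most $1-\varepsilon$.
Such rounds cost $O(N^{9/8})$ in total.

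After a miss, keep $V$ and $g$ fixed until the end of the round.
Represent each element of $V$ by a hypothesis, and let $p$ be uniform on these representatives.
Then do the following.
\begin{enumerate}
\item Query the set $Q$ of Lemma \ref{lem:cover}(b), and let $\cF'$ be the remaining family.
\item For $E\in\cF'$, let $\mu_E(x)=p\{h\in C(E):x_E(h)=x\}$, and let $R_E\subseteq T_E$ be a net for $\cA_N$ and $\mu_E$. Use Lemma \ref{lem:search} to find $E\in\cF'$ with $R_E\subseteq A$.
\item Query $T_E$.
\end{enumerate}
The cost is $O(\varepsilon^{-8}+N)=O(N)$.
Since $A$ and $E$ agree on $R_E$, we have $\mu_E(E\setminus A)\le\varepsilon$.

If some label received differs from $g$, then at most $\varepsilon|V|$ hypotheses survive, because $\beta<\varepsilon$ on $A$.
Otherwise each survivor $h$ is of one of three kinds.
\begin{itemize}
\item $h\notin C(\bigcup\cF')$. These hypotheses all merge into one.
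\item $h\in C(\bigcup\cF')\setminus C(E)$. There are at most $s\varepsilon|V|$ of these.
\item $h\in C(E)$ and $x_E(h)\notin A$. There are at most $\varepsilon|V|$ of these.
\end{itemize}
The new size is at most $1+(s+1)\varepsilon|V|$.
As $|V|\ge2$, the quantity $|V|-1$ is multiplied by at most $2(s+1)\varepsilon$.
Hence there are $O(N/\log N)$ such rounds, and the total cost is $O(N^2/\log N)$.

\paragraph{Part (c).}
For $\cF\subseteq\cA_N$, let $w(\cF)$ be the smallest budget of a policy that is correct on $\cH\times\cF$, with $w(\emptyset)=0$.
This function is monotone in $\cF$.
Concatenating policies gives the following principle.
\begin{quote}
$(\ast)$ Let $v\ge0$. Suppose that on each input in $\cH\times\cF$, a procedure with $q$ queries either outputs a correct labeling or confines $A$ to a family with $w\le v$. Then $w(\cF)\le q+v$.
\end{quote}
A \emph{$v$-fork} of $\cF$ is a pair $x,y$ for which both families in \eqref{eq:fork} have $w>v$.
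Let $\cS$ be the collection of sets $\{x:h(x)\ne h'(x)\}$ with $h,h'\in\cH$, so that $|\cS|\le\ell^{2sN}$.
Put
\[
 \Lambda=sN+s\big(4+\log_{4/3}|\cS|\big)=O(s^2N\log\ell).
\]
We claim that \emph{if $\cF$ has no $v$-fork, then $w(\cF)\le v+\Lambda$.}
By induction on $d$, the claim shows that $w(\cF)>d\Lambda$ implies $\varphi(\cF)\ge d$.
So $w(\cA_N)\le(\varphi+1)\Lambda$, as required.

Suppose that $\cF$ has no $v$-fork, and call a subfamily \emph{cheap} if it has $w\le v+s$.
Write $\cF[S,S']$ for the family of members that meet $S$ and miss $S'$.
For any $S,S'\subseteq\cX$, at least one of $\cF[S,S']$ and $\cF[S',S]$ is cheap.
Indeed, if the first is not, then probing $S$ and applying $(\ast)$ gives $x\in S$ with $w(\cF[\{x\},S'])>v$.
If the second is not, we likewise get $y\in S'$ with $w(\cF[\{y\},S])>v$.
Then $x,y$ would be a $v$-fork.

\emph{Stage 1: binary search in a tournament.}
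By this observation, there is a tournament on $\cS$ in which $S\to S'$ implies that $\cF[S,S']$ is cheap.
Every tournament on $M$ vertices has a vertex whose in-degree and out-degree are both at least $M/4-1$.
This holds because any $k$ vertices include one of out-degree at least $(k-1)/2$, so fewer than $M/2$ vertices have out-degree below $M/4-1$, and the same is true of in-degrees.

Choose such a vertex $S$ in the tournament on the unmarked sets, and probe it.
On a hit, mark $S$ and its unmarked out-neighbors with $+$.
On a miss, mark $S$ and its unmarked in-neighbors with $-$.
Each probe marks at least a quarter of the unmarked sets, so $1+\log_{4/3}|\cS|$ probes mark them all.
Among the answer sets consistent with these probes, those that miss a given $+$ set form a cheap family.
So do those that meet a given $-$ set.

Now probe the union of the $-$ sets.
A hit confines $A$ to a cheap family.
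After a miss, let $\cG$ be the remaining family.
No member of $\cG$ meets a $-$ set, so
\begin{equation}\label{eq:cheap}
 \text{if a member of $\cG$ meets $S\in\cS$, then $\{A\in\cG:A\cap S=\emptyset\}$ is cheap.}
\end{equation}

\emph{Stage 2: informed policies whose failure is affordable.}
Let
\[
 Z=\{x: w(\{A\in\cG:x\notin A\})>v+2s\},\qquad \cG_0=\{A\in\cG:A\cap Z=\emptyset\}.
\]
We show that every $S\in\cS$ met by a member of $\cG$ is also met by a member of $\cG_0$.

Suppose not.
Then $\cG_0\ne\cG$, and $\cG_0$ is cheap by \eqref{eq:cheap}.
Let $Q\subseteq Z$ be a probe set for $Z$.
It is nonempty because $\cG_0\ne\cG$.
Call $P\subseteq Q$ \emph{expensive} if $\{A\in\cG:A\cap Q=P\}$ is not cheap.
The empty set corresponds to $\cG_0$, so it is not expensive.
For each $x\in Q$, the definition of $Z$ and $(\ast)$ give an expensive set that omits $x$.
Choose a minimal expensive set $P$, an element $x\in P$, and an expensive set $P'$ that omits $x$.
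By minimality, there is $y\in P'\setminus P$.
Then $x,y$ is a $v$-fork of $\cF$, a contradiction.

Choose at most $s$ members of $\cG_0$ whose union is $\bigcup\cG_0$, and run their informed policies, at a cost of at most $sN$.
These policies query only outside $Z$, so an abstention confines $A$ to a family with $w\le v+2s$.
If there is no abstention, any consistent hypothesis $h'$ agrees with $h$ on $\bigcup\cG_0$.
The set on which $h$ and $h'$ differ then meets no member of $\cG_0$, and hence no member of $\cG$.
So $h'$ is correct.

The two stages use at most $s(2+\log_{4/3}|\cS|)+sN$ queries, and they leave a cost of at most $v+2s$.
The claim follows from $(\ast)$. \qed

\subsection{Proof of Theorem \ref{thm:worst-lower}}

We may assume $s<\infty$ and use the blocks of \eqref{eq:blocks}.
Let
\[
 n=\lfloor N/3\rfloor,\qquad q=\lfloor n^2/2\rfloor,\qquad M=(q+1)2^q.
\]
Call a set of triples $(j,a,r)\in[M]\times\{0,1\}\times[n]$ \emph{one-sided} if triples with the same $j$ have the same $a$.
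For large $n$, there are maps $e_j:\{0,1\}^n\to\{0,1\}\times[n]$ with the following property: for every one-sided set of at most $q$ triples, some $u$ satisfies $e_j(u)\ne(a,r)$ for all triples in the set.

To see this, choose all values independently and uniformly.
Fix a one-sided set with $k_j\le n$ triples of index $j$.
Since $1-x/2\ge2^{-x}$ on $[0,1]$, a given $u$ avoids all its triples with probability
\[
 \prod_j\Big(1-\frac{k_j}{2n}\Big)\ge2^{-q/n}\ge2^{-n/2}.
\]
The probability that no $u$ avoids them is at most $\exp(-2^{n/2})$.
There are at most $(2nM+1)^q=\exp(O(n^4))$ sets, so a union bound gives the maps.

Attach to each triple $(j,a,r)$ a flag and $n$ further examples from $P_j^a$.
Under $h_u$, if $e_j(u)=(a,r)$, then the flag is $1$ and the other examples spell $u$.
Otherwise they are all $0$.
Let $\cH$ consist of all the $h_u$ and the zero labeling.
An informed policy for $E_i$ queries the $2n$ flags of index $i$, and reads $u$ if one of them is $1$.
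So $c(E_i)\le3n\le N$.

Against a policy with budget $q$, an adversary answers each query with $0$ or $\bot$, whichever is consistent with more of the remaining sets $E_i$.
At least $M/2^q=q+1$ sets remain at the end.
Choose one whose index $i$ was never queried.
By \eqref{eq:blocks}, the triples of the answered queries form a one-sided set, so some $h_u$ is $0$ on all of these queries.
The inputs $(0,E_i)$ and $(h_u,E_i)$ produce the same run.
They differ on the flag of $(i,e_i(u))$, which lies in $E_i$, so the policy is wrong on one of them.
Hence $\Bw(N)>q=\Omega(N^2)$. \qed

\end{document}
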